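# Detecting changes in the covariance structure of functional time series without weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for covariance stationarity of functional time series are calibrated under the assumption that dependence decays over time. A rejection can therefore be caused by a stationary but persistent series. We show that decay of dependence can be replaced by concentration of measure, and we determine the price. Our null hypothesis contains every stationary series whose observations are Lipschitz functions, with a given constant, of independent normal variables. Such series can be nonlinear, non-Gaussian and non-ergodic, and can have any autocorrelation function. We construct a fully functional test that keeps its level on this whole class for every sample size $n$. It detects changes in the covariance or the mean whose realized size is of order $(\log n)^{-1/6}$, whatever the dependence before and after the change. A matching lower bound shows that the exponent $1/6$ is exact. Against weakly dependent alternatives the same test attains the rate $(\log n)^{-1/2}$, which is again optimal.

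**Keywords:** Change point analysis, covariance change, functional time series, strong dependence, minimax testing, isoperimetric inequality

## 1 Introduction

Connectivity studies based on resting state functional magnetic resonance imaging (fMRI) treat the covariance between brain regions as constant during a scan. Stoehr, Aston and Kirch [23] model a scan as a functional time series and test this hypothesis with CUSUM statistics, complementing the mean change tests of [2]. They reject it for more than a third of their scans. They also find that the block bootstrap can be liberal, and they ask for procedures that cope with stronger dependence. The question affects the interpretation of every rejection, because a stationary series can itself move slowly between states of different connectivity (see [11, 17]). How large must a change be before no stationary series can account for it?

Existing theory answers this question after restricting the dependence. Sharipov and Wendler [22] justify the bootstrap for the fully functional covariance statistic under near epoch dependence, and related tests are studied in [8, 13]. Kirch, Ranošová and Wendler [16] derive the limit of a weighted functional statistic for mean changes from a functional central limit theorem. Moen [19] obtains minimax rates for covariance changes in independent data. For long memory, Berkes et al. [4] discriminate between a mean change and long-range dependence. Ben Hariz, Wylie and Zhang [3] locate a change that is known to exist when correlations decay polynomially. Without any restriction there is an obstacle: Ryabko [20] shows that one cannot consistently decide whether two ergodic samples have the same law.

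We impose no decay of dependence. Instead we bound the sensitivity of a single observation to the noise that drives the series. This suffices for uniformly consistent testing, and the minimax detection rate is

$$(\log n)^{-1/6}.$$

To our knowledge, neither this rate nor the possibility of uniformly consistent testing in such a nonlinear class was known. Since ergodicity is not assumed, a change must be measured by its effect on the observed path. We show that this is unavoidable, and that it agrees with the usual measure for ergodic series, additive noise and mean shifts.

The test looks for a time point at which moving sum statistics (cf. [9]) show an isolated peak at almost all bandwidths, in the spirit of the wavelet maxima lines of Mallat and Hwang [18]. Under stationarity any particular position of such a point is a rare event. By isoperimetry, a rare event is almost always destroyed by a small perturbation of the noise, whereas a real change point survives it. Symmetry and small perturbations interact in a related way in the theory of sharp thresholds [10] and superconcentration [7]. The lower bound hides a step among stationary decoys. It uses the random shift view of Gaussian multiplicative chaos [15, 21] and a second moment calculation of the kind found in [1].

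Section 2.1 describes the change point model. Section 2.2 gives the test together with its size and power, and Section 2.3 gives the lower bounds. Section 3 concludes. All proofs are in the supplementary material.

## 2 Testing for changes without decay of dependence

The observations take values in $H=\mathcal L^2(\mathcal Z)$. We write $\|\cdot\|$ for the $\mathcal L^2$-norm of functions and of kernels, and $(x\otimes y)(r,s)=x(r)y(s)$. Time intervals are sets of integers. For a finite interval $I$ let

$$\overline X_I=\frac1{|I|}\sum_{t\in I}X_t,\qquad \hat c_I=\frac1{|I|}\sum_{t\in I}(X_t-\overline X_I)\otimes(X_t-\overline X_I),\qquad \hat s_I^2=\frac1{|I|}\sum_{t\in I}\|X_t-\overline X_I\|^2 .$$

**Definition 1.** A strictly stationary series $\{X_t:t\in\mathbb Z\}$ belongs to $\mathcal S(\sigma)$ if it can be represented as $X_t=F_t(g)$, where $g$ is a sequence of independent standard normal variables and the measurable maps $F_t$ satisfy

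$$\|F_t(g+v)-F_t(g)\|\le\sigma|v|_{\ell^2}\qquad\text{for all }g\text{ and all }v\in\ell^2 .$$

The following series belong to $\mathcal S(\sigma)$.

- Every stationary Gaussian series whose covariance operator has largest eigenvalue at most $\sigma^2$, and every 1-Lipschitz transformation of it. This allows arbitrary autocorrelations and non-ergodic series.
- Every Bernoulli shift $f(g_t,g_{t-1},\dots)$ with $\|f(x)-f(y)\|\le\sum_i a_i|x_i-y_i|$ and $\sum_i a_i^2\le\sigma^2$. No rate of decay is required of the $a_i$.
- Every stationary autoregression $X_t=\Psi(X_{t-1})+e_t$, where $\Psi$ is $\rho$-Lipschitz with $\rho<1$ and the independent Gaussian innovations have largest eigenvalue at most $\sigma^2(1-\rho^2)$. Here $\rho$ can be arbitrarily close to one.

### 2.1 Change point model

We observe $X_1,\dots,X_n$. The constants $\sigma>0$ and $\theta\in(0,1/4]$ are given, and all distributions may depend on $n$. The null hypothesis is

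$$H_0:\ X_1,\dots,X_n\text{ is a stretch of a series in }\mathcal S(\sigma).$$

Alternatives are described by the following assumption.

**Assumption 1.** There is a $k^*\in[\theta n,(1-\theta)n]$ such that

$$X_t=X_t^{(1)}\quad\text{for }k^*-\theta n<t\le k^*,\qquad X_t=X_t^{(2)}\quad\text{for }k^*<t\le k^*+\theta n .$$

Each $\{X^{(i)}_t:t\in\mathbb Z\}$ is strictly stationary with mean $\mu_i$, covariance kernel $c_i$ and $\operatorname E\|X_0^{(i)}-\mu_i\|^4\le\sigma^4$.

The joint law of the two regimes is arbitrary, and so are the remaining observations. Thus the at most one change (AMOC) alternative, the epidemic alternative and multiple changes are all covered. We put $\delta=c_2-c_1$.

Let $\mathcal M$ be the set of powers of two in $[\sqrt n,\theta n/8]$, with smallest element $m_0$ and largest element $m_1$.

**Definition 2.** The *realized size* of the change is

$$\Delta_n=\min\left\{\frac{\|\overline X^{(2)}_I-\overline X^{(1)}_I\|}{\sigma}+\frac{\|\hat c^{(2)}_I-\hat c^{(1)}_I\|}{\sigma^2}\ :\ I=(k^*,k^*+m],\ m\in\mathcal M\right\}.$$

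It compares the empirical moments after $k^*$ with those that would have been seen without the change.

**Example 1 (Ergodic regimes).** If both regimes are ergodic and do not depend on $n$, the ergodic theorem gives $\Delta_n\to\|\mu_2-\mu_1\|/\sigma+\|\delta\|/\sigma^2$ in probability.

**Example 2 (Additive noise).** As in Example 2 of [23], let $X_t^{(2)}=X_t^{(1)}+e_t$, where the $e_t$ are centered, i.i.d. and independent of $X^{(1)}$. Conditioning on $X^{(1)}$ gives $\operatorname E\|\hat c_I^{(2)}-\hat c_I^{(1)}-\delta\|^2\le C\sigma^4/|I|$. Hence $\Delta_n=\|\delta\|/\sigma^2+O_P(n^{-1/4})$, uniformly over all dependence structures of $X^{(1)}$.

**Example 3 (Mean shift).** If $X_t^{(2)}=X_t^{(1)}+\mu_2-\mu_1$, then $\Delta_n=\|\mu_2-\mu_1\|/\sigma$.

**Remark 1.** In general $\Delta_n$ cannot be replaced by $\|\delta\|/\sigma^2$. Let the $e_t$ be i.i.d. uniform on $[-1,1]$ and let $g_0$ be an independent standard normal variable. The series $X^{(1)}_t=e_t$ and $X_t^{(2)}=e_t(1+\min\{g_0^+,1\})$ lie in $\mathcal S(3)$ and have different variances. They coincide with probability $1/2$, so no level $\alpha$ test has power above $(1+\alpha)/2$.

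### 2.2 Test statistic and statistical properties

For $m\in\mathcal M$ and a time point $x$ put $I=(x-m,x]$, $J=(x,x+m]$ and

$$T_m(x)=\frac{\|\overline X_J-\overline X_I\|}{\sigma}+\frac{\|\hat c_J-\hat c_I\|}{\sigma(\sigma+\hat s_I+\hat s_J)} .$$

If $k$ is a change point, $T_m(k)$ should be large, while $T_m(x)$ should be small for $|x-k|\ge m$. For a threshold $u>0$ we measure the departure from this pattern by

$$K(k,u)=\#\{m\in\mathcal M:T_m(k)<3u\}+\sum_{m\in\mathcal M}\left(\frac m{d_m(k,u)}\right)^4,\tag{2.1}$$

where

$$d_m(k,u)=\min\{|x-k|:\ m\le|x-k|\le6m_1,\ T_m(x)\ge u\},\qquad\min\emptyset=\infty .$$

The gap between the thresholds $u$ and $3u$ makes the pattern stable under small perturbations of the data.

Let $K_n(u)=\min\{K(k,u):7m_1\le k\le n-7m_1\}$. For $\alpha\in(0,1)$, the test $\varphi_n$ rejects $H_0$ if $\mathcal M\ne\emptyset$ and

$$K_n(u)+\log\frac{e}{\alpha\theta}\le c_0\,u\sqrt{\log n}\qquad\text{for some }u\in\{1,\tfrac12,\tfrac14,\dots\}.\tag{2.2}$$

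No long-run covariance is estimated and no block length is chosen.

#### Behavior under the null hypothesis

**Theorem 1.** *There is an absolute constant $c_0>0$ such that $P(\varphi_n=1)\le\alpha$ for all $n,\alpha,\theta,\sigma$ and every series in $\mathcal S(\sigma)$.*

We fix this value of $c_0$ from now on.

#### Behavior under the alternative hypothesis

**Theorem 2.** *Let $\beta\in(0,1)$.*

*a) There are constants $A=A(\beta)$ and $n_0=n_0(\alpha,\beta,\theta)$ such that, for $n\ge n_0$ and every alternative satisfying Assumption 1,*

$$P\left(\varphi_n=0\ \text{ and }\ \Delta_n\ge A(\log n)^{-1/6}\right)\le\beta .$$

*b) Suppose in addition that for some $R>0$ and $\gamma\in(0,1]$ the series $Y_t^{(i)}=X_t^{(i)}-\mu_i$ satisfy*

$$\frac1{\sigma^2}\operatorname E\Big\|\frac1m\sum_{t=1}^mY_t^{(i)}\Big\|^2+\frac1{\sigma^4}\operatorname E\Big\|\frac1m\sum_{t=1}^mY_t^{(i)}\otimes Y_t^{(i)}-c_i\Big\|^2\le Rm^{-\gamma},\qquad m\ge1.\tag{2.3}$$

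*There are constants $A=A(\alpha,\beta,\theta)$ and $n_0=n_0(\alpha,\beta,\theta,R,\gamma)$ such that $P(\varphi_n=0)\le\beta$ whenever $n\ge n_0$ and $\|\delta\|\ge A\sigma^2(\log n)^{-1/2}$.*

By Example 1, the test is consistent against every fixed ergodic alternative in Assumption 1 that changes the mean or the covariance. In Examples 2 and 3 it is consistent uniformly over all dependence structures. Condition (2.3) holds with $\gamma=1$ for $L^4_m$-approximable series [12], and it also allows long memory.

**Remark 2.** If $X\in\mathcal S(\sigma)$ and $f$ is a 1-Lipschitz map into a separable Hilbert space, then $\{f(X_t)\}\in\mathcal S(\sigma)$. The theorems therefore apply to projections on fixed subspaces. Applied to a Lipschitz kernel embedding, they cover general changes in the marginal distribution.

### 2.3 Lower bounds

The main step is the construction of a stationary series whose law hardly changes when a step is added at a random time. Let $\mathcal K$ be the set of integers in $[n/4,3n/4]$.

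**Theorem 3.** *For every $\beta\in(0,1)$ there is an $a>0$ with the following property. For all large $n$ there are a number $\varepsilon\in[a(\log n)^{-1/6},1]$ and a real series $W\in\mathcal S(3)$ such that the laws of*

$$(W_t)_{1\le t\le n}\qquad\text{and}\qquad\left(W_t+\varepsilon1_{\{t>\kappa\}}\right)_{1\le t\le n}$$

*have total variation distance at most $\beta$. Here $\kappa$ is uniform on $\mathcal K$ and independent of $W$. Each $W_t$ is the sum of a centered normal variable with variance at most $2$ and a variable with values in $[0,1]$.*

**Theorem 4.** *Let $\beta\in(0,1)$. There is an $a=a(\beta)>0$ such that the following holds for all large $n$ and every test of level $\alpha$ on $\mathcal S(\sigma)$. In each part the alternative is an AMOC alternative satisfying Assumption 1, with both regimes in $\mathcal S(\sigma)$.*

*a) The power is at most $\alpha+\beta$ against some alternative with constant mean,*

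$$\|\delta\|\ge a\sigma^2(\log n)^{-1/6}\qquad\text{and}\qquad P\left(\Delta_n\ge a(\log n)^{-1/6}\right)\ge1-\beta .$$

*b) The power is at most $\alpha+\beta$ against some mean shift with $\|\mu_2-\mu_1\|\ge a\sigma(\log n)^{-1/6}$.*

*c) The power is at most $3\alpha$ against some alternative with independent observations, constant mean and $\|\delta\|\ge a\sigma^2(\log n)^{-1/2}$.*

Theorems 2 and 4 together give the minimax rate.

**Corollary 1.** *Let $\alpha+3\beta<1$. Consider the alternatives in Assumption 1 with both regimes in $\mathcal S(\sigma)$ and $P(\Delta_n\ge\varepsilon)\ge1-\beta$. Let $\varepsilon_n^*$ be the infimum of those $\varepsilon$ for which some level $\alpha$ test has power at least $1-2\beta$ against all of them. Then*

$$\varepsilon_n^*\asymp(\log n)^{-1/6}.$$

*The same holds if the alternatives are restricted to changes with constant mean, or to mean shifts.*

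The exponent comes from the following balance. Stationary fluctuations can disturb the pattern of a change of size $u$ at about $u^{-2}$ bandwidths, and a test has to tolerate this. It then admits up to $\exp(Cu^{-2})$ candidate locations. Requiring stability reduces the probability of each by the factor $\exp(-cu\sqrt{\log n})$. The two effects match when $u^3\asymp(\log n)^{-1/2}$.

**Remark 3.** The tails of the driving noise matter. If the normal variables in Definition 1 are replaced by exponential ones, Theorem 4 c) holds with $\|\delta\|\ge a\sigma^2$, as shown at the end of its proof. Uniformly consistent testing is then impossible.

## 3 Concluding remarks

A change in the covariance structure can be distinguished from stationary dependence of any length, provided that single observations depend on the noise in a Lipschitz way. The smallest uniformly detectable size is of order $(\log n)^{-1/6}$. It improves to $(\log n)^{-1/2}$ when the alternative is weakly dependent.

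These are statements about what is possible in principle. The test needs the bound $\sigma$, its constants have not been optimized, and we do not propose it for scans of a few hundred images. For such data the lower bounds carry the practical message. A test that detects changes of a polynomially small size cannot be valid on $\mathcal S(\sigma)$, so its rejections rest on further assumptions about the stationary model. The rates for gradual changes, and for noise with tails between the exponential and the normal, remain open.

# Supplementary material

## A Proofs

We write $L=\log n$, and $\Phi$ is the standard normal distribution function. The letter $C$ denotes absolute constants. Two classical results are used.

*Gaussian isoperimetric inequality* [5, 24]. Let $g$ be as in Definition 1. Let $A,A'$ be measurable sets such that $x+v\in A'$ whenever $x\in A$ and $|v|_{\ell^2}\le r$. Then

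$$P(g\in A)\le\Phi\left(\Phi^{-1}(P(g\in A'))-r\right).\tag{A.1}$$

*Maximal ergodic inequality* [6, Chapter 6]. Every nonnegative strictly stationary sequence, ergodic or not, satisfies

$$P\Big(\sup_{l\ge1}\frac1l\sum_{t=1}^l\xi_t>x\Big)\le\frac{\operatorname E\xi_1}{x}.\tag{A.2}$$

### A.1 Behavior under the null hypothesis

**Lemma 1.** *If every observation is moved by at most $r$ in norm, then every $T_m(x)$ changes by at most $6r/\sigma$.*

*Proof.* Move the observations along straight lines at speed at most one. Then $\overline X_I$ and $\hat s_I$ move at speed at most one, and $\hat c_I$ moves at speed at most $2\hat s_I$. Put $N=\|\hat c_J-\hat c_I\|$ and $S=\sigma+\hat s_I+\hat s_J$. Since $N\le\hat s_I^2+\hat s_J^2\le S^2$, the speed of $N/S$ is at most

$$\frac{2(\hat s_I+\hat s_J)}S+\frac{2N}{S^2}\le4 .$$

The difference of the means contributes at most $2$. ∎

The next lemma is deterministic. A *cell* of length $m$ is an interval $(im,(i+1)m]$, where $i\in\mathbb Z$ and $m$ is a power of two. Given arbitrary sets $\mathcal H_m\subset\mathbb Z$ for $m\in\mathcal M$, define

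$$K'(k)=\#\{m\in\mathcal M:k\notin\mathcal H_m\}+\sum_{m\in\mathcal M}\left(\frac m{d'_m(k)}\right)^4,$$

$$d_m'(k)=\min\{|x-k|:x\in\mathcal H_m,\ m\le|x-k|\le6m_1\}.$$

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. For $y\ge0$, within any cell of length $2m_1$, at most $e^{C_1(1+y)}$ cells of length $m_0/2$ contain a point $k$ with $K'(k)\le y$.*

*Proof.* We construct one random search that ends next to each such $k$ with probability at least $e^{-C(1+y)}$.

Call a cell of length $m\in\mathcal M$ *heavy* if it meets $\mathcal H_m$. Declare all cells of length $m_0/2$ heavy. For a cell $I$, let $5I$ be the union of $I$ and its two neighbors on each side.

The search is a Markov chain that starts at the given cell of length $2m_1$. From a cell $I$ of length $m$ it moves to a heavy cell $I'\subset5I$ of length $m'<m$, chosen with probability proportional to the weight $(m'/m)^5$. It stops on reaching length $m_0/2$. There are at most $5m/m'$ candidates of length $m'$, so the total weight of all candidates is at most $5\sum_{r\ge1}2^{-4r}<1$.

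Fix $k$ in the starting cell with $K'(k)\le y$. Call a cell *near* if it or one of its two neighbors contains $k$. Call a length *good* if it equals $2m_1$ or if there is a heavy near cell of that length. The length $m_0/2$ is good, and at most $y$ lengths in $\mathcal M$ are not good.

Suppose that the chain is at a near cell $I$ of length $m$. All shorter near cells lie in $5I$, and every point of $5I$ is within distance $\min\{4m,6m_1\}$ of $k$. Hence a candidate of length $m'\in\mathcal M$ that is not near can exist only if $d'_{m'}(k)\le4m$. The candidates that are not near therefore have total weight at most

$$O_m=5\Big(\frac{m_0}{2m}\Big)^4+5\sum_{m'\in\mathcal M}\Big(\frac{m'}m\Big)^41_{\{d'_{m'}(k)\le4m\}} .$$

Summing the geometric series over the powers of two $m\ge m_0$ gives $\sum_mO_m\le C(1+y)$.

Let $m2^{-r}$ be the largest good length below $m$. The near candidates have total weight at least $2^{-5r}$. So the next cell is near with probability at least

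$$q_m=\begin{cases}(1+32\,O_m)^{-1}\ge e^{-32\,O_m},&r=1,\\[2pt] 2^{-5r}\ge2^{-10(r-1)},&r\ge2 .\end{cases}$$

While the chain stays near, it visits only good lengths, each at most once. It thus stays near until it stops with probability at least the product of the $q_m$ over all good $m\ge m_0$. The numbers $r-1$ add up to the number of lengths that are not good. The product is therefore at least $e^{-C(1+y)}$.

A given final cell is near $k$ only if $k$ lies in one of three cells of length $m_0/2$. Hence at most $3e^{C(1+y)}$ such cells contain a point with $K'(k)\le y$. ∎

*Proof of Theorem 1.* Put $y_0=\log(e/(\alpha\theta))\ge1$ and $y=c_0u\sqrt L$. Only values $u\le1$ with $y\ge y_0$ can lead to a rejection, and rejection then requires $K_n(u)\le y$. Fix such a $u$. We have $L\ge c_0^{-2}$ and $1/\theta\le e^{c_0\sqrt L}$. By taking $c_0$ small we may thus assume that $n$ exceeds any given absolute constant and that $\mathcal M\neq\emptyset$. Note that $m_0<2\sqrt n$ and $m_1>\theta n/16$.

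Define $K'$ from the sets $\mathcal H_m=\{x\in\mathbb Z:T_m(x)\ge2u\}$, computed from the whole stationary series. For a cell $I$ of length $m_0/2$ let

$$A_I=\Big\{\min_{k\in I}K(k,u)\le y\Big\},\qquad A_I'=\Big\{\min_{k\in I}K'(k)\le y\Big\}.$$

By stationarity, $P(A_I')$ does not depend on $I$. Taking expectations in Lemma 2 gives, for small $c_0$,

$$P(A'_I)\le p:=\frac{m_0}{m_1}e^{2C_1y}\le32\,n^{-1/2}e^{(2C_1+1)c_0\sqrt L}\le n^{-1/4}.$$

In particular $z:=-\Phi^{-1}(p)\ge\sqrt L/2$.

Now replace $g$ by $g+v$ with $|v|_{\ell^2}\le u/6$. By Lemma 1, every $T_m(x)$ changes by at most $u$. Values that were at least $3u$ remain at least $2u$, and values that were below $u$ remain below $2u$. Hence $K'(k)$ evaluated at $g+v$ is at most $K(k,u)$ evaluated at $g$. From (A.1) and the inequality $\Phi(-z-r)\le e^{-zr}\Phi(-z)$ we obtain

$$P(A_I)\le p\,e^{-u\sqrt L/12}.$$

At most $4n/m_0$ cells cover $[1,n]$. For small $c_0$ it follows that

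$$P(K_n(u)\le y)\le\frac{64}\theta\exp\Big(2C_1y-\frac y{12c_0}\Big)\le\frac{e^{-y}}\theta .$$

The relevant values of $y$ form a geometric sequence with ratio two and are at least $y_0\ge1$. The sum of these bounds is at most $2e^{-y_0}/\theta\le\alpha$. ∎

### A.2 Behavior under alternatives

The next lemma is a Hilbert space version of the square function bounds for ergodic averages in [14]. We include its short proof. In this subsection $l$ and $m$ range over powers of two.

**Lemma 3.** *Let $\{Z_t\}$ be a stationary sequence in a separable Hilbert space, and put*

$$f_m=\|\overline Z_{(m,2m]}-\overline Z_{(0,m]}\|,\qquad\omega_l=\max_{s\le l}\Big\|\frac1l\sum_{t=1}^s\big(Z_t-\overline Z_{(0,l]}\big)\Big\| .$$

*Then*

$$(\operatorname E\omega_l^2)^{1/2}\le\sum_{m<l}\Big(\frac ml\Big)^{1/2}(\operatorname Ef_m^2)^{1/2}\tag{A.3}$$

*and $\sum_l\operatorname E(f_l^2+\omega_l^2)\le C\operatorname E\|Z_0\|^2$.*

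*Proof.* The parallelogram law and stationarity give

$$\operatorname Ef_m^2=4\operatorname E\|\overline Z_{(0,m]}\|^2-4\operatorname E\|\overline Z_{(0,2m]}\|^2 .$$

Hence $\sum_m\operatorname Ef_m^2\le4\operatorname E\|Z_0\|^2$.

Let $S^{[m]}$ be the piecewise linear function that interpolates the partial sums at the multiples of $m$. The interval $[0,l]$ splits into $l/(2m)$ blocks of length $2m$. On each block, the maximum of $\|S^{[m]}-S^{[2m]}\|$ has the law of $mf_m/2$. The maximum over $[0,l]$ therefore has second moment at most $lm\operatorname Ef_m^2$. Since $l\omega_l=\max_{[0,l]}\|S^{[1]}-S^{[l]}\|$, Minkowski's inequality gives (A.3). Young's convolution inequality then yields $\sum_l\operatorname E\omega_l^2\le C\sum_m\operatorname Ef_m^2$. ∎

*Proof of Theorem 2.* By scaling we may take $\sigma=1$. Write $k=k^*$ and

$$Y_t^{(i)}=X_t^{(i)}-\mu_i,\qquad Z_t^{(i)}=\big(Y_t^{(i)},\,Y_t^{(i)}\otimes Y_t^{(i)}\big),$$

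so that $\operatorname E\|Z_0^{(i)}\|^2\le2$. For one regime and any two intervals $I,J$,

$$\|\overline X_I-\overline X_J\|+\|\hat c_I-\hat c_J\|\le\big(2+\|\overline Y_I\|+\|\overline Y_J\|\big)\|\overline Z_I-\overline Z_J\| .\tag{A.4}$$

Define $M\ge1$ by letting $(M-1)^2$ be the supremum of the averages of $\|Y_t^{(i)}\|^2$ over all intervals $(k-l,k]$ and $(k,k+l]$ and over $i=1,2$. By (A.2), applied in both time directions, $P(M>1+x)\le4/x^2$.

Let $\omega_l^+$ be the quantity $\omega_l$ for $Z^{(2)}$ on $(k,k+l]$, and let $\omega_l^-$ be the one for $Z^{(1)}$ on $(k-l,k]$. Put

$$f_l=\|\overline Z^{(1)}_{(k,k+l]}-\overline Z^{(1)}_{(k-l,k]}\|,\qquad V=\sum_{l\ge\sqrt n}\left(f_l^2+(\omega_l^+)^2+(\omega_l^-)^2\right).$$

Lemma 3 gives $\operatorname EV\le C$. We claim that, for an absolute constant $C_2$,

$$\Delta_n\ge8Mu\quad\Longrightarrow\quad K_n(u)\le K(k,u)\le C_2M^2V/u^2 .\tag{A.5}$$

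Consider the first term in (2.1). The denominator $1+\hat s_I+\hat s_J$ in $T_m(k)$ is at most $2M$. The triangle inequality and (A.4) for the first regime give

$$T_m(k)\ge\frac{\Delta_n-2Mf_m}{2M}\ge4u-f_m .$$

So $T_m(k)<3u$ implies $f_m>u$, which holds for at most $V/u^2$ values of $m$.

For the second term, suppose that $d=d_m(k,u)$ is finite and attained at a point $x>k$. Choose $l$ with $l/2<d+m\le l$. Then $l\le4d$ and $l\le8m_1\le\theta n$, and both intervals in $T_m(x)$ lie in $(k,k+l]$. On each of them, the average of $Z^{(2)}$ is within $2(l/m)\omega_l^+$ of $\overline Z^{(2)}_{(k,k+l]}$, and the average of $Y^{(2)}$ has norm at most $(l/m)^{1/2}(M-1)$. By (A.4),

$$u\le T_m(x)\le8M(l/m)^{3/2}\omega_l^+ .$$

Consequently

$$\Big(\frac md\Big)^4\le4^4\Big(\frac ml\Big)^4\le\frac{CM^2}{u^2}\cdot\frac ml\,(\omega_l^+)^2 .$$

The case $x<k$ is the same with $\omega_l^-$. Summing over all pairs $m\le l$ proves (A.5).

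Choose $M_\beta$ and $V_\beta$, depending only on $\beta$, such that $P(M>M_\beta)\le\beta/2$ and $P(V>V_\beta)\le\beta/2$.

a) Let $a^3=2C_2M_\beta^2V_\beta/c_0$, and let $u$ be the power of two in $[aL^{-1/6},2aL^{-1/6})$. For large $n$ we have $u\le1$ and $\log(e/(\alpha\theta))\le c_0u\sqrt L/2$. Suppose that $M\le M_\beta$, $V\le V_\beta$ and $\Delta_n\ge16M_\beta aL^{-1/6}$. Then (A.5) gives

$$K_n(u)\le\frac{c_0a^3}{2u^2}\le\frac{c_0u\sqrt L}2,$$

and the test rejects.

b) By (2.3), $\operatorname Ef_m^2\le4Rm^{-\gamma}$ in both regimes. With (A.3) this gives $\operatorname E(\omega_l^\pm)^2\le4Rl^{-\gamma}(\log_2l)^2$, and hence $\operatorname EV=O(n^{-\gamma/4})$. Summing (2.3) over $m\in\mathcal M$ also gives $\Delta_n\ge\|\delta\|-O_P(n^{-\gamma/4})$. Both bounds are uniform for fixed $R$ and $\gamma$.

Let $a=(1+\log(e/(\alpha\theta)))/c_0$, let $u$ be the power of two in $[aL^{-1/2},2aL^{-1/2})$, and put $A=16M_\beta a+1$. For large $n$ we have $u\le1$, and (A.5) shows that $K_n(u)\le1$ with probability at least $1-\beta$. In that case (2.2) holds. ∎

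### A.3 Lower bounds

*Proof of Theorem 3.* Fix $\eta\in(0,10^{-3}]$, to be chosen at the end. Put

$$B=\lceil L^{1/3}\rceil,\qquad\varepsilon=\sqrt{\eta/B},\qquad\lambda=\eta^{-2/3},\qquad p=\lambda/n,\qquad b=5/4 .$$

Note that $b^3<2$, $e^\eta<b$ and $C^B=n^{o(1)}$. Let $\ell_0$ be the power of two in $[n,2n)$, and let $\ell_i=2^{-i}\ell_0$ for $i\le B$. These are integers for large $n$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in $k\in\mathcal K$.

*Step 1: Construction.* We split a step into a short sharp part and a sum of tents. Define

$$h(s)=(1-s/\ell_B)^+1_{\{s\ge1\}},\qquad\tau_i(s)=(1-|s/\ell_i-1|)^+ ,$$

and let $w_0=1$ and $w_i=1/2$ for $i\ge1$. For $s\ge1$ and $i\ge1$ we have $\tau_i(s)/2=(1-s/\ell_{i-1})^+-(1-s/\ell_i)^+$. Telescoping gives

$$1_{\{s\ge1\}}=h(s)+\sum_{i=0}^Bw_i\tau_i(s)\qquad\text{for }s\le\ell_0 .\tag{A.6}$$

Let $\zeta_{i,s}$ and $g_s$, for $0\le i\le B$ and $s\in\mathbb Z$, be independent standard normal variables. The tents will be absorbed by

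$$G_t=\sum_{i=0}^B(B\ell_i)^{-1/2}\sum_{t-\ell_i<s\le t}\zeta_{i,s},$$

which has variance $(B+1)/B\le2$. For $j\in\mathbb Z$ define $r_j=(r_{j,i})_{0\le i\le B}$ by

$$r_{j,i}(s)=w_i\,\varepsilon\,(B/\ell_i)^{1/2}\,1_{\{j<s\le j+\ell_i\}} .$$

By (A.6), for $k\in\mathcal K$ and $1\le t\le n$,

$$G_t(\zeta+r_k)=G_t(\zeta)+\varepsilon1_{\{t>k\}}-\varepsilon h(t-k).\tag{A.7}$$

The sharp part will be absorbed by decoys. For integers $0\le x,y\le B$ put

$$\Lambda_{j,y}=\exp\sum_{i=y}^B\Big(\langle r_{j,i},\zeta_i\rangle-\tfrac12|r_{j,i}|^2\Big),\qquad\pi_j(x)=b^x\max\Big\{n^{-2},\ \max_{y\le x}p\,b^{2y}\Lambda_{j,y}\Big\}.$$

Thus $\Lambda_{j,0}$ is the density of the law of $\zeta+r_j$ with respect to that of $\zeta$. Extend $\pi_j$ to $[0,B]$ by linear interpolation.

Let $U_j=\Phi(g_j)$ and let $x_j$ solve $\pi_j(x_j)=U_j$, with $x_j=0$ if $U_j\le\pi_j(0)$ and $x_j=B$ if $U_j\ge\pi_j(B)$. Finally set

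$$a_j=\varepsilon(1-x_j/B),\qquad W_t=G_t+\max_{j\in\mathbb Z}a_jh(t-j).$$

The construction commutes with time shifts, so $W$ is strictly stationary. The second summand lies in $[0,\varepsilon]$.

*Step 2: $W$ belongs to $\mathcal S(3)$.* Since $\pi_j(x+1)\ge b\pi_j(x)$ at the integers, $\log\pi_j$ has slope at least $1-1/b=1/5$. For every $x$, the map $\zeta\mapsto\log\pi_j(x)$ is $\sqrt{2\eta B}$-Lipschitz, because this holds for each $\log\Lambda_{j,y}$.

Replacing $U_j$ by $\max\{U_j,n^{-2}\}$ does not change $x_j$. The logarithm of this maximum is a $3\sqrt L$-Lipschitz function of $g_j$. Indeed, $\Phi'(x)/\Phi(x)\le1+\max\{-x,0\}$, and $\Phi(x)\ge n^{-2}$ implies $x\ge-2\sqrt L$. Using $B^{3/2}\ge\sqrt L$, we find that $a_j$ has Lipschitz constant at most

$$\frac{5\varepsilon}B\Big(3\sqrt L+\sqrt{2\eta B}\Big)\le15\sqrt\eta+8\eta\le1 .$$

A maximum of 1-Lipschitz functions is 1-Lipschitz, and $G_t$ is $\sqrt2$-Lipschitz. Hence $W\in\mathcal S(3)$.

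*Step 3: Shifting $\zeta$ hardly changes the law of the decoys.* Fix $k\in\mathcal K$, and let primes denote quantities evaluated at $\zeta+r_k$. Then $\Lambda'_{j,y}=e^{\rho_y(j,k)}\Lambda_{j,y}$, where

$$\rho_y(j,k)=\sum_{i=y}^B\langle r_{j,i},r_{k,i}\rangle .$$

Each summand lies in $[0,\eta]$ and vanishes unless $|j-k|<\ell_i$. In particular $\pi_j'\ge\pi_j$. Grouping the indices $j$ by the largest $i$ with $|j-k|<\ell_i$, we get

$$\sum_{j\in\mathbb Z}\big(e^{2\rho_y(j,k)}-1\big)\le\sum_{i=y}^B2\ell_i\big(e^{2\eta(i-y+1)}-1\big)\le C\eta\ell_y .\tag{A.8}$$

Only the indices $j\in\mathcal J=(-n,n]$ affect $W_1,\dots,W_n$. Given $\zeta$, the $x_j$ are independent, and so are the $x_j'$.

Suppose that $\pi_j'(B)\le1$. Then the conditional law of $x_j$ has mass $\pi_j(0)$ at $0$, mass $\pi_j(x)-\pi_j(x-1)$ spread uniformly over $(x-1,x)$ for $x=1,\dots,B$, and the remaining mass at $B$. The same holds with primes. In all cases, the conditional laws of $x_j$ and $x_j'$ therefore have total variation distance at most

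$$1_{\{\pi'_j(B)>1\}}+\sum_{x=0}^B\big(\pi'_j(x)-\pi_j(x)\big).\tag{A.9}$$

Since $\operatorname E\pi_j'(B)^2\le C^B\lambda^2n^{-2}$, the indicators have total expectation $o(1)$ over $j\in\mathcal J$.

To bound the sum in (A.9), fix $j$ and $x$, and write $Q_y=p\,b^{x+2y}\Lambda_{j,y}$ for $y\le x$. If $\pi_j'(x)>\pi_j(x)$, then $\pi'_j(x)=Q_y'\ge Q_x$ for some $y\le x$. For this $y$,

$$\pi_j'(x)-\pi_j(x)\le(Q_y'-Q_y)\frac{Q_y'}{Q_x}\le\big(e^{2\rho_y(j,k)}-1\big)\frac{Q_y^2}{Q_x}.$$

The variables $\Lambda_{j,y}/\Lambda_{j,x}$ and $\Lambda_{j,x}$ are independent, so

$$\operatorname E\frac{Q_y^2}{Q_x}=p\,b^{4y-x}\operatorname E\Big(\frac{\Lambda_{j,y}}{\Lambda_{j,x}}\Big)^2\le p\,b^{3y}\Big(\frac{e^\eta}b\Big)^{x-y}.$$

We sum over $j$ with (A.8), then over $x\ge y$, and then over $y$. This gives

$$\sum_{j\in\mathcal J}\sum_{x=0}^B\operatorname E\big(\pi_j'(x)-\pi_j(x)\big)\le C\eta p\ell_0\sum_{y\ge0}(b^3/2)^y\le C\eta\lambda .$$

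Hence the laws of $(\zeta,(a_j')_{j\in\mathcal J})$ and $(\zeta,(a_j)_{j\in\mathcal J})$ have total variation distance at most $C\eta\lambda+o(1)$.

*Step 4: A shift and one full decoy produce a step.* Let $W^{[k]}$ be $W$ with $a_k$ replaced by $\varepsilon$. By (A.7), for $1\le t\le n$,

$$W_t^{[k]}(\zeta+r_k,g)=G_t+\varepsilon1_{\{t>k\}}-\varepsilon h(t-k)+\max\Big\{\varepsilon h(t-k),\ \max_{j\ne k}a_j'h(t-j)\Big\}.\tag{A.10}$$

By Step 3 we may replace the $a_j'$ by the $a_j$, at a cost of $C\eta\lambda+o(1)$ in total variation.

We have $P(a_j>0)\le\operatorname E\pi_j(B)\le Cp\,b^{3B}$. So, outside an event of probability at most $C\lambda(b^3/2)^B=o(1)$, all $a_j$ with $|j-k|<\ell_B$ vanish. In that case no decoy overlaps $h(\cdot-k)$, and the modified right-hand side of (A.10) equals $W_t+\varepsilon1_{\{t>k\}}$. Thus, for every measurable $\phi:\mathbb R^n\to[0,1]$,

$$\Big|\operatorname E\big[\phi(W^{[k]})\Lambda_{k,0}\big]-\operatorname E\phi\big(W+\varepsilon1_{\{\cdot>k\}}\big)\Big|\le C\eta\lambda+o(1).\tag{A.11}$$

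*Step 5: Averaging over $k$.* Let $A_k=\{U_k\le p\Lambda_{k,0}\}$. On $A_k$ we have $W=W^{[k]}$, and $W^{[k]}$ does not depend on $U_k$. Therefore

$$\frac1p\operatorname E\big[\phi(W)1_{A_k}\big]=\operatorname E\big[\phi(W^{[k]})\min\{\Lambda_{k,0},1/p\}\big].$$

Dropping the minimum changes the right-hand side by at most $p\operatorname E\Lambda_{k,0}^2\le pe^{\eta(B+1)}=o(1)$. Put $N=\sum_{k\in\mathcal K}1_{A_k}$. Averaging (A.11) over $k$ yields

$$\Big|\operatorname E\phi(W)-\operatorname E\phi\big(W+\varepsilon1_{\{\cdot>\kappa\}}\big)\Big|\le\operatorname E\Big|\frac N{p|\mathcal K|}-1\Big|+C\eta\lambda+o(1).$$

Given $\zeta$, the events $A_k$ are independent. The conditional variance of $N/(p|\mathcal K|)$ thus has expectation at most $1/(p|\mathcal K|)\le3/\lambda$. Its conditional mean is within $o(1)$ in $L^1$ of $|\mathcal K|^{-1}\sum_k\Lambda_{k,0}$. This average has mean one and, by (A.8), variance

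$$\frac1{|\mathcal K|^2}\sum_{j,k\in\mathcal K}\big(e^{\rho_0(j,k)}-1\big)\le C\eta .$$

All bounds are uniform in $\phi$. The total variation distance in the theorem is therefore at most

$$C\big(\lambda^{-1/2}+\eta^{1/2}+\eta\lambda\big)+o(1)\le C\eta^{1/3}+o(1).$$

Choose $\eta$ with $C\eta^{1/3}\le\beta/2$. Since $\varepsilon\ge\sqrt{\eta/2}\,L^{-1/6}$, the theorem follows. ∎

*Proof of Theorem 4.* We identify $\mathbb R$ with a one-dimensional subspace of $H$. Let $W$ and $\varepsilon$ be as in Theorem 3. Let the $e_t$ be i.i.d. uniform on $[-1,1]$ and independent of everything else. Each $e_t$ is a 1-Lipschitz function of a standard normal variable.

a) Put $\psi(w)=2+\tanh w$ and

$$X_t^{(1)}=\frac\sigma6\,e_t\,\psi(W_t),\qquad X_t^{(2)}=\frac\sigma6\,e_t\,\psi(W_t+\varepsilon).$$

Both series are centered, bounded by $\sigma/2$ and in $\mathcal S(\sigma)$. By Theorem 3, the law of the AMOC sample with change point $\kappa$ is within $\beta$ in total variation of the law of $X_1^{(1)},\dots,X_n^{(1)}$. Hence the power is at most $\alpha+\beta$ for some $k^*\in\mathcal K$.

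It remains to bound the size of the change. The function $w\mapsto\psi^2(w+\varepsilon)-\psi^2(w)$ is nonnegative. It is at least $c_\beta\varepsilon$ for $|w|\le12/\beta$, where $c_\beta>0$ depends only on $\beta$. Since $\operatorname E|W_0|\le3$, we have $P(|W_0|\le12/\beta)\ge1/2$. This gives the bound on $\|\delta\|$.

By (A.2), with probability at least $1-\beta/2$, all averages of $|W_t|$ over the intervals $I=(k^*,k^*+m]$ are at most $6/\beta$. Then $|W_t|\le12/\beta$ for at least half of the points of every such $I$.

Conditionally on $W$, the difference $\hat c_I^{(2)}-\hat c_I^{(1)}$ is within $C\sigma^2m^{-1/2}$ in $L^1$ of

$$\frac{\sigma^2}{108\,m}\sum_{t\in I}\big(\psi^2(W_t+\varepsilon)-\psi^2(W_t)\big).$$

These errors add up to $O(\sigma^2n^{-1/4})$ over $m\in\mathcal M$. For large $n$ it follows that $P(\Delta_n\ge c_\beta\varepsilon/432)\ge1-\beta$.

b) Take $X_t^{(1)}=\sigma W_t/3$ and $X_t^{(2)}=\sigma(W_t+\varepsilon)/3$, and apply Theorem 3 in the same way. The moment condition holds because $(\operatorname E|W_0-\operatorname EW_0|^4)^{1/4}\le3^{1/4}\sqrt2+1\le3$.

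c) Let $g_1,\dots,g_{2n}$ be independent standard normal variables, extended periodically to $\mathbb Z$. For $\varepsilon\in(0,1]$ put

$$\widetilde W_t=\min\Big\{\varepsilon,\ \Big(\max_{t-n<j\le t}g_j-\max_{t<j\le t+n}g_j\Big)^+\Big\},\qquad X_t=\frac\sigma6\,e_t\big(1+\widetilde W_t\big).$$

Then $X\in\mathcal S(\sigma)$. Let $j^*$ be the position of the largest $g_j$, and let $\Gamma$ be the gap between the two largest values in a period. By exchangeability, $j^*$ is uniform and independent of $\Gamma$.

Given the second largest value, the largest is a standard normal variable conditioned to exceed it. The normal hazard rate at $x$ is at most $1+|x|$. Hence

$$P(\Gamma<\varepsilon)\le\varepsilon\big(2+\operatorname E\max_j|g_j|\big)\le C\varepsilon\sqrt L .$$

Choose $\varepsilon$ as a small absolute multiple of $L^{-1/2}$, so that $P(\Gamma\ge\varepsilon)\ge5/6$.

On the event $\{\Gamma\ge\varepsilon\}$, $\widetilde W_t$ equals $\varepsilon$ for $t\in[j^*,j^*+n)$ modulo $2n$, and it equals $0$ otherwise. Given this event and $j^*$, the observations are thus independent and centered. Their variance changes by the factor $(1+\varepsilon)^{\pm2}$ at a single point, which is determined by $j^*$ and is uniform on $\{0,\dots,n-1\}$. For $n\ge10$ this point lies in $\mathcal K$ with probability at least $2/5$.

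The null law of $X$ is therefore a mixture that gives weight at least $1/3$ to alternatives of the required kind. One of them is rejected with probability at most $3\alpha$.

If the $g_j$ are standard exponential, then so is $\Gamma$. The same argument applies with $\varepsilon=1/6$, where $e_t$ is now written as a 2-Lipschitz function of an exponential variable. This proves Remark 3. ∎
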